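# Bounding the Safe Discount Rate of a Fuzzy Rule Base by Its Compression Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fine-grained algorithm of Chen, Yang, He and Goh learns the outputs of N Takagi–Sugeno rules from temporal differences. Its convergence guarantee requires a small discount rate. We ask how large this rate can be when it must be chosen from the rule base alone. A rate is called *safe* if the algorithm converges on every finite episodic system described by the rule base, under every fixed learning policy that gives each method positive probability. We prove that if N ≥ 2 rules produce n ≥ N distinct normalized firing vectors, then no rate above (N−1)/(n−1) is safe, however the rules are designed. An explicit design shows that this bound is optimal up to a factor of 3 without eligibility traces, and up to a factor of 7 with them. For two rules without traces it is exact. The upper bound rests on a sharp volume inequality for linear extrapolation.

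**Keywords:** reinforcement learning, fuzzy rule base, temporal difference, discount rate, divergence.

## 1. Introduction

Chen, Yang, He and Goh [3] coordinate agents in two stages. A coarse-grained algorithm deals with hard constraints, and a fine-grained algorithm then learns a correction for soft constraints. The correction is stored in a fuzzy rule base. The second algorithm follows a nearly greedy policy, but it backs up the *average* quality of the available methods. It is therefore an off-policy method with linear approximation, and such methods can diverge [2, 14].

Two choices are left to the designer in [3]. The number of rules may be reduced to save computation, and the discount rate must be small enough for the convergence proof (Proposition 3 of [3]). The admissible rate in that proof depends on the system and on the policy. However, the system is unknown to the agents, and the policy changes between learning phases. A designer thus needs a rate that depends only on the rules, and may ask what each saved rule costs in discount.

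We answer this question up to a constant factor. Call a normalized vector of firing strengths a *situation*. If N rules distinguish n situations, the best rate that is safe for all systems and policies has order N/n, the reciprocal of the compression ratio. In particular, a rule base for which α is safe distinguishes at most 1 + (N−1)/α situations.

The classical counterexamples select features that make learning fail. Our upper bound holds for *every* rule base, and more generally for every finite linear architecture whose span contains the constants. The main step shows that any such architecture must extrapolate by a factor of at least (n−1)/(N−1). The lower bound comes from a rule base with an explicit invariant polytope.

Section 2 gives the model and the main theorem. Section 3 contains the two geometric results, and Section 4 turns them into statements about learning. Section 5 applies the bounds to triangular membership functions. Section 6 reviews related work, and Section 7 concludes.

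## 2. Modeling the fine-grained learning problem

### 2.1. Rule bases and systems

We identify a *rule base* with its finite set of situations Φ ⊂ ℝ^N. Each φ ∈ Φ has nonnegative entries that sum to 1, so its Euclidean norm is at most 1. With rule outputs b ∈ ℝ^N, the value assigned to φ is φ·b. We write n = |Φ| ≥ 2 and r = dim span Φ, so that 2 ≤ r ≤ N.

A *system on* Φ has finitely many states, an initial distribution, transition probabilities, and rewards bounded by some R in absolute value. Each nonterminal state offers finitely many methods. Every episode has between 1 and L steps, for some finite L. Each state–method pair is assigned a situation in Φ. Any assignment is allowed, since the designer knows only the rules.

A *learning policy* is a fixed policy that gives each available method positive probability. Episodes are drawn independently.

### 2.2. The learning algorithm

Fix a discount rate α ∈ (0,1) and a trace parameter λ ∈ [0,1]. Suppose that episode k visits the situations φ₁, …, φ_ℓ and yields the rewards R₁, …, R_ℓ. Let φ̄_{i+1} be the average situation over the methods available after step i, with φ̄_{ℓ+1} = 0. The fine-grained update, in the form analyzed in [3], is

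$$
b_{k+1}=b_k+\gamma_k\sum_{i=1}^{\ell} z_i d_i,\qquad
z_i=\sum_{j\le i}(\alpha\lambda)^{i-j}\phi_j,\qquad
d_i=R_i+\alpha\,\bar\phi_{i+1}\cdot b_k-\phi_i\cdot b_k. \tag{1}
$$

The frozen coarse-grained estimate adds a bounded term to d_i, which we absorb in R_i. The learning rates are deterministic and positive, with Σγ_k = ∞ and Σγ_k² < ∞.

We may write (1) as b_{k+1} = b_k + γ_k(A_k b_k + c_k), where the pairs (A_k, c_k) are bounded, independent and identically distributed.¹ We call A = E[A_k] the *mean matrix*.

### 2.3. The safe discount rate

The rate α is *safe* for (Φ, λ) if b_k converges almost surely for every system on Φ, every learning policy, every such sequence of learning rates and every b₀. Let α\*(Φ, λ) be the largest a ∈ [0,1] such that all rates in (0, a) are safe. Let α\*(N, n, λ) be its supremum over all rule bases with N rules and n situations.

**Theorem 1.** *Let 2 ≤ N ≤ n, λ ∈ [0,1] and m = ⌈n/(N−1)⌉. Then*

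$$
\frac{1}{(1+\lambda)(2m-1)+\lambda}\;\le\;\alpha^*(N,n,\lambda)\;\le\;\frac{N-1}{n-1}. \tag{2}
$$

*For N = 2 and λ = 0, the upper bound is attained.*

Since (N−1)(2m−1) ≤ 2n + N − 3 ≤ 3(n−1), the two sides of (2) differ by a factor of at most 3 + 4λ. This factor tends to 2(1+λ) as n/N → ∞. The theorem is proved at the end of Section 4.

## 3. The geometry of rule bases

### 3.1. Every rule base extrapolates

Let V be the space of functions on Φ of the form φ ↦ φ·b. It has dimension r, contains the constants, and separates the points of Φ. Put osc f = max f − min f.

A *basis* is a subset B ⊆ Φ that is a basis of span Φ. Any values prescribed on B extend uniquely to a member of V. The *extrapolation number* of Φ is

$$
\omega=\max\{\operatorname{osc}h:\ h\in V,\ h(B)\subseteq\{0,1\}\text{ for some basis }B\}.
$$

**Theorem 2.** *Every rule base satisfies ω ≥ (n−1)/(r−1).*

**Proof.** We move every function of V away from the value zero by a map that preserves volume, and compare the room available before and after.

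Let f ∈ V have no zero, and put T = T(f) = {φ : f(φ) > 0}. The polyhedron

$$
\{h\in V:\ h\ge1\text{ on }T,\ \ h\le0\text{ on }\Phi\setminus T\}
$$

contains a large multiple of f and contains no line. It therefore has a vertex, and we fix one, h_T, for each such T. At a vertex, r linearly independent constraints are tight. Hence h_T takes only the values 0 and 1 on some basis, and osc h_T ≤ ω.

For ε > 0 define

$$
\Theta(f)=f+\varepsilon h_{T(f)}.
$$

This function exceeds ε on T(f) and is negative elsewhere. In particular, T(Θ(f)) = T(f). So Θ translates each of finitely many disjoint open cones into itself. It is therefore injective and preserves volume.

Write f = x + τ, where τ is a constant and x lies in the subspace V₀ of functions with sum zero. We use the product of Lebesgue measures in x and τ. The space V₀ has dimension r−1, and osc is a norm on it. Let Q be the unit ball and v its volume. By homogeneity,

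$$
J:=\int_Q\operatorname{osc}x\,dx=\frac{r-1}{r}\,v .
$$

Let Ω consist of the functions f with no zero such that osc f ≤ 1 and min f < 0 < max f. For fixed x ∈ Q, the admissible τ have measure osc x. Thus Ω has volume J.

Every member of Θ(Ω) has oscillation at most 1 + εω. It takes values on both sides of the interval [0, ε] and none inside it. Let g₁(x), …, g_{n−1}(x) be the gaps between consecutive terms of the sorted list of the n values of x. For fixed x, the τ that place [0, ε] inside a gap have measure

$$
\sum_i\max(g_i(x)-\varepsilon,0)=\operatorname{osc}x-\sum_i\min(g_i(x),\varepsilon).
$$

Integrating over (1+εω)Q, which contains Q, gives

$$
J=\operatorname{vol}\Theta(\Omega)\le(1+\varepsilon\omega)^{r}J-\int_Q\sum_{i=1}^{n-1}\min(g_i(x),\varepsilon)\,dx. \tag{3}
$$

Since V₀ separates points, all n−1 gaps are positive for almost every x. Subtract J in (3), divide by ε, and let ε → 0. Bounded convergence gives

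$$
(n-1)v\le r\omega J=(r-1)\omega v. \qquad\square
$$

The inequality is sharp in every dimension. Take an interior point o of the simplex and the points o ± u_i, for r−1 short independent vectors u_i whose entries sum to zero. Then n = 2r−1. A basis meets every pair o ± u_i, and it contains either o or a whole pair. So any h in the definition of ω has h(o) ∈ {0, ½, 1}. Its other values lie in {0, 1, 2h(o), 2h(o)−1}. Thus ω ≤ 2 = (n−1)/(r−1).

### 3.2. A rule base with a small invariant polytope

A full-dimensional polytope Z = −Z in ℝ^N is *invariant with constant K* if, for all x ∈ Z, φ ∈ Φ and |y| ≤ 1,

$$
x+\phi\,(y-\phi\cdot x)\in Z\qquad\text{and}\qquad|\phi\cdot x|\le K. \tag{4}
$$

In words, updates toward targets of size at most 1 never produce a value of size above K, in whatever order they are made.

Our design combines N−1 crisp classes with one weakly weighted fluent that has m grades. Let e₀, …, e_{N−1} be the unit vectors, and set

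$$
g=e_0-e_1,\qquad p_1=\tfrac12(e_0+e_1),\qquad p_j=e_j\quad(2\le j\le N-1).
$$

These N vectors are mutually orthogonal. For 0 < η < ½ and θ = η/(m−1), define

$$
\phi_{jt}=(1-2\eta)p_j+2\eta p_1+\theta(2t-m-1)\,g,\qquad 1\le j\le N-1,\quad 1\le t\le m. \tag{5}
$$

These m(N−1) vectors are distinct and nonnegative, and the entries of each sum to 1.

**Theorem 3.** *Let N, m ≥ 2 and K > 2m−1. For all sufficiently small η, the rule base (5) has an invariant polytope with constant K.*

**Proof.** Constants in O(η) depend only on N and m. From (5),

$$
\phi_{jt}\cdot\phi_{j't'}=|p_j|^2\delta_{jj'}+O(\eta),\qquad \phi_{jt}\cdot g=2\theta(2t-m-1).
$$

Consider the following sum of segments, which is symmetric and full-dimensional:

$$
Z_0=\sum_{j,t}|p_j|^{-2}[-\phi_{jt},\phi_{jt}]+(2\theta)^{-1}[-g,g].
$$

Call u *generic* if it is orthogonal to none of the segments. Suppose first that u·g > 0, and put σ_{jt} = sign(u·φ_{jt}). The maximum of u·z over Z₀ is attained only at

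$$
z(u)=\sum_{j,t}\sigma_{jt}|p_j|^{-2}\phi_{jt}+(2\theta)^{-1}g.
$$

Since u·φ_{jt} increases with t, there is k_j ∈ {0, …, m} such that σ_{jt} = −1 exactly when t ≤ k_j. Therefore

$$
\phi_{jt}\cdot z(u)=(m-2k_j)+(2t-m-1)+O(\eta)=2(t-k_j)-1+O(\eta).
$$

The integer 2(t−k_j)−1 has sign σ_{jt}, and its absolute value is between 1 and 2m−1. The case u·g < 0 follows by symmetry.

Let Z = Z₀/(1−Cη), where Cη bounds the error term. For small η and every generic u, the vertex z of Z that maximizes u satisfies

$$
1\le\operatorname{sign}(u\cdot\phi)\;\phi\cdot z\le K\qquad\text{for all }\phi\in\Phi. \tag{6}
$$

Every vertex arises in this way, so the second condition in (4) holds.

Suppose that the first condition fails for x, φ and y. By symmetry we may assume s = y − φ·x > 0. The segment from x to x + sφ leaves Z at a point x′ = x + s′φ, with 0 ≤ s′ < s. It does so through a facet F whose outer normal u₀ satisfies u₀·φ > 0. Since |φ| ≤ 1, we have φ·x′ < φ·x + s ≤ 1.

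On the other hand, each vertex z of F maximizes generic directions u arbitrarily close to u₀. For these u·φ > 0, so (6) gives φ·z ≥ 1. By convexity φ·x′ ≥ 1, a contradiction. □

## 4. Theoretical analysis of the learning algorithm

We use two classical results.

- *Lyapunov's theorem.* If all eigenvalues of A have negative real part, then AᵀP + PA = −I for some positive definite P.
- *The Robbins–Siegmund theorem* [13]. Suppose that nonnegative adapted variables satisfy E[W_{k+1} | 𝓕_k] ≤ (1+a_k)W_k − Y_k + a_k, where the a_k ≥ 0 are summable constants. Then, almost surely, W_k converges and ΣY_k < ∞.

The following consequence is standard in stochastic approximation. We prove it because we need almost sure divergence as well as convergence.

**Theorem 4.** *Let b_{k+1} = b_k + γ_k(A_k b_k + c_k) in a Euclidean space, with coefficients and learning rates as in Section 2.2.*

1. *If all eigenvalues of A have negative real part, then b_k converges almost surely.*
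2. *If A has a positive eigenvalue, c_k = 0, and sup γ_k is small enough, then for Lebesgue-almost every b₀ the sequence b_k is almost surely unbounded.*

**Proof.** For part 1, let Ab\* + E[c_k] = 0. Take P from Lyapunov's theorem and put W_k = (b_k−b\*)ᵀP(b_k−b\*). For some constant C,

$$
E[W_{k+1}\mid\mathcal F_k]\le(1+C\gamma_k^2)W_k-\gamma_k|b_k-b^*|^2+C\gamma_k^2 .
$$

So W_k converges and Σγ_k|b_k−b\*|² < ∞. Since Σγ_k = ∞, the limit is zero.

For part 2, take the rates so small that every step is invertible. The sums E_k = Σ_{j≥k} γ_j(A_j − A) converge almost surely and tend to zero. Fix such a sample path, and put y_k = (I+E_k)b_k. Since E_{k+1} + γ_kA_k = E_k + γ_kA, we obtain

$$
y_{k+1}=\bigl(I+\gamma_k(A+o(1))\bigr)y_k ,
$$

where the error matrix does not depend on b₀.

Choose c > 0 below all the positive real parts of eigenvalues of A. Apply Lyapunov's theorem to the stable part of A − cI and to the negative of its unstable part. This gives a symmetric P, with a positive eigenvalue, such that (A−cI)ᵀP + P(A−cI) is positive definite. Hence, for all k from some k₀ on,

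$$
y_{k+1}^{T}Py_{k+1}\ge(1+2c\gamma_k)\,y_k^{T}Py_k .
$$

For large k₀ the map b₀ ↦ y_{k₀} is invertible. So some b₀ makes the quadratic form positive at time k₀, and the form then tends to infinity. The initial vectors with bounded orbits thus form a proper subspace, almost surely. Fubini's theorem completes the proof. □

We now show that extrapolation forces divergence.

**Proposition 1.** *Let λ ∈ [0,1], and let α ∈ (0,1) and an integer ν ≥ 1 satisfy α(1+νω) > 1+ν. Then there are a system on Φ and a learning policy with the following properties.*

1. *Transitions are deterministic, rewards are zero, and each nonterminal state offers ν+1 methods.*
2. *If sup γ_k is small enough, then for almost every b₀ the sequence b_k is almost surely unbounded.*

*Consequently, no rate above 1/ω is safe.*

**Proof.** Choose B and h attaining ω. The hypothesis gives ω > 1, so h is not constant on B. Let p and q be situations at which h is largest and smallest. For φ ∈ B, put t(φ) = p if h(φ) = 1, and t(φ) = q if h(φ) = 0.

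The system has one chain of L states for each φ ∈ B. An episode starts at the head of a uniformly chosen chain. Every state of the chain for φ offers:

- one *continuing* method, with situation φ, which advances along the chain and ends the episode at the last state;
- ν *stopping* methods, with situation t(φ), which end the episode.

The policy continues with probability 1−ξ. Otherwise it picks a stopping method uniformly. The average situation at every state of this chain is ψ_φ = (φ + νt(φ))/(1+ν).

First set ξ = 0. Along the chain, z_i = φ(1−(αλ)^i)/(1−αλ), and d_i = (αψ_φ − φ)·b for i < L. Thus, as L → ∞,

$$
\frac{r(1-\alpha\lambda)}{L}\,A\;\longrightarrow\;A_\infty=\sum_{\phi\in B}\phi\,(\alpha\psi_\phi-\phi)^T .
$$

All update matrices map into U = span Φ and vanish on its orthogonal complement, so we work on U.

Define an operator M on ℝ^B as follows. Given values on B, extend them to f ∈ V, and return the values φ ↦ f(t(φ)). The image of M lies in the span of 1 and h, and

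$$
M1=1,\qquad Mh=h(q)\,1+\omega h .
$$

So M has eigenvalues 1 and ω, and its other r−2 eigenvalues are zero.

In the coordinates (φ·b)_{φ∈B} on U, the matrix −A_∞ becomes G(I − α(I+νM)/(1+ν)). Here G is the Gram matrix of B, which is positive definite. Hence

$$
\det(-A_\infty|_U)=\det G\cdot(1-\alpha)\Bigl(1-\frac{\alpha(1+\nu\omega)}{1+\nu}\Bigr)\Bigl(1-\frac{\alpha}{1+\nu}\Bigr)^{r-2}<0 .
$$

Fix L so large that det(−A|_U) < 0. The mean matrix is a polynomial in ξ, so this inequality persists for some ξ > 0. The policy then gives every method positive probability.

The monic characteristic polynomial of A|_U is negative at zero, so it has a positive root. Part 2 of Theorem 4 applies. Finally, if αω > 1, the hypothesis holds for large ν. □

In this example the true qualities are zero, and the rule base represents them exactly. The divergence is not caused by a poor fit.

**Proposition 2.** *Suppose that Φ has an invariant polytope Z with constant K, and that α < 1/((1+λ)K+λ). Then α is safe. Moreover, if γ_kL ≤ 1 for all k, the iterates (1) remain bounded on every sample path, even when the policy changes arbitrarily between episodes.*

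**Proof.** Exchanging the two sums in (1) gives

$$
\sum_i z_id_i=\sum_j\phi_j\,(G_j-\phi_j\cdot b), \tag{7}
$$

where

$$
G_j=\sum_{i\ge j}(\alpha\lambda)^{i-j}(R_i+\alpha\,\bar\phi_{i+1}\cdot b)-\sum_{i>j}(\alpha\lambda)^{i-j}\phi_i\cdot b .
$$

For b ∈ Z, the part of G_j that is linear in b has absolute value at most

$$
\beta=\frac{\alpha(1+\lambda)K}{1-\alpha\lambda}.
$$

The hypothesis on α says precisely that β < 1.

Fix a system and a learning policy. Let w_φ be the expected number of visits to φ in an episode. Let U be the span of the situations with w_φ > 0. All sums below run over these situations. Every available method has positive probability, so the vectors φ̄_i also lie in U. The component of b orthogonal to U is therefore constant and affects no update.

By (7),

$$
Ax=\sum_\phi w_\phi\,\phi\,\bigl(y_\phi(x)-\phi\cdot x\bigr),
$$

where y_φ(x) is an average of linear parts of the G_j. In particular, |y_φ(x)| ≤ β on Z.

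The vectors Σw_φ s_φ φ with |s_φ| ≤ 1−β form a neighborhood of zero in U. This neighborhood contains ε(Z∩U) for some ε > 0. Given x ∈ Z∩U, write εx in this form, and put w = Σw_φ. By (4) and convexity,

$$
x+\frac{(A+\varepsilon I)x}{w}=\sum_\phi\frac{w_\phi}{w}\Bigl[x+\phi\bigl(y_\phi(x)+s_\phi-\phi\cdot x\bigr)\Bigr]\in Z\cap U .
$$

Thus I + (A+εI)/w has bounded powers on U. Every eigenvalue ζ of A|_U then satisfies |1 + (ζ+ε)/w| ≤ 1, so Re ζ ≤ −ε. Part 1 of Theorem 4 shows that α is safe.

For the last claim, choose ρ so large that b₀ ∈ ρZ and R/(1−αλ) + βρ ≤ ρ. If b_k ∈ ρZ, then |G_j| ≤ ρ in any episode. By (7) and γ_kL ≤ 1, the vector b_{k+1} is a convex combination of b_k and the points b_k + φ_j(G_j − φ_j·b_k). All of these lie in ρZ by (4). □

Under these conditions, the outputs stay bounded without the trapping function of [3].

**Proposition 3.** *Let Φ = {(1−t, t) : t = 0, 1/(n−1), …, 1} and λ = 0. Every α < 1/(n−1) is safe.*

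**Proof.** With w_φ and U as above,

$$
-A=\sum_\phi w_\phi\,\phi\,(\phi-\alpha\psi_\phi)^T ,
$$

where each ψ_φ lies in the convex hull of Φ ∪ {0}. We have |φ|² > α, because |φ|² = 1 when n = 2, and |φ|² ≥ ½ > α when n ≥ 3. Also φ·ψ_φ ≤ 1. So −A has positive trace, which settles the case dim U = 1.

Suppose that dim U = 2. By the Cauchy–Binet formula, det(−A) is a sum over the pairs of visited situations φ = (1−t, t) and φ′ = (1−t′, t′) with t < t′. Write ψ_φ = (s−u, u) and ψ_{φ′} = (s′−u′, u′), with 0 ≤ u ≤ s ≤ 1 and 0 ≤ u′ ≤ s′ ≤ 1. The term for this pair is

$$
w_\phi w_{\phi'}(t'-t)(1-\alpha s)(1-\alpha s')\left[\frac{t'-\alpha u'}{1-\alpha s'}-\frac{t-\alpha u}{1-\alpha s}\right].
$$

The first fraction is at least 1 − (1−t′)/(1−αs′) ≥ (t′−α)/(1−α). The second is at most t/(1−α). Since t′ − t > α, every term is positive.

So −A has positive trace and determinant, and part 1 of Theorem 4 applies. □

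**Proof of Theorem 1.** Proposition 1 and Theorem 2 give

$$
\alpha^*(\Phi,\lambda)\le\frac1\omega\le\frac{r-1}{n-1}\le\frac{N-1}{n-1}.
$$

For the lower bound, keep any n of the m(N−1) situations in (5). Removing situations preserves (4). Apply Theorem 3 and Proposition 2, and let K decrease to 2m−1. The case N = 2, λ = 0 follows from Proposition 3. □

## 5. An example: triangular membership functions

A common rule base places N overlapping triangular membership functions along one fluent. Suppose that the values of the fluent divide each interval between adjacent peaks into s ≥ 2 equal parts. The situations are

$$
(1-i/s)\,e_j+(i/s)\,e_{j+1},\qquad 0\le j\le N-2,\quad 0\le i\le s,
$$

so n = s(N−1) + 1.

Take the basis formed by e₀ and the N−1 situations with i = 1. Prescribe the value 1 at e₀ and 0 on the rest of the basis. The outputs then satisfy b₀ = 1 and b_{j+1} = −(s−1)b_j, where subscripts now index rules. Comparing the last two outputs gives ω ≥ s(s−1)^{N−2}. By Proposition 1,

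$$
\alpha^*(\Phi,\lambda)\le\frac{1}{s(s-1)^{N-2}} .
$$

For fixed s ≥ 3, this bound decays exponentially with the number of rules. The bounds in Theorem 1 do not decay at all. Table 1 compares them.

*Table 1.* Bounds on the safe discount rate for s = 5 and λ = 0.

| Rules N | Situations n | Triangular rules | Design (5), as η → 0 | Any rule base |
|---|---|---|---|---|
| 4 | 16 | ≤ 1/80 | ≥ 1/11 | ≤ 1/5 |
| 10 | 46 | ≤ 3.1 × 10⁻⁶ | ≥ 1/11 | ≤ 1/5 |
| 40 | 196 | ≤ 2.7 × 10⁻²⁴ | ≥ 1/11 | ≤ 1/5 |

## 6. Related work

Baird [2] and Tsitsiklis and Van Roy [14] gave particular features for which bootstrapping diverges. Gordon [6] traced the instability of fitted value iteration to approximators that exaggerate differences between targets. Later work gives stability conditions for a given combination of features, dynamics and sampling distribution [5, 10, 11, 12].

The closest work is that of Hutter, Yang-Zhao and Majeed [8]. They characterize non-uniqueness in projected Bellman equations through the extreme values of functions in the feature span. They also observe that a smaller discount tolerates more features. Proposition 1 uses the same mechanism, realized by a single learning policy with averaged backups and traces. Their criterion is checked feature set by feature set, and gives no bound in terms of N and n. Theorem 1 supplies such a bound for all rule bases at once, together with a construction of the same order.

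The update (1) is a linear version of the Q^π(λ) algorithm of Harutyunyan et al. [7], with a uniform target policy. For crisp rules one can take K = 1, and Proposition 2 then recovers the worst case α < 1/(1+2λ) of their tabular condition. The idea behind (4) is related to the boundedness of successive projections onto finitely many hyperplanes [1]. Theorem 3 gives an explicit constant, independent of N, for our design.

### 6.1. Column bounds for matrices

The *circuit imbalance* κ of a set of vectors is the largest absolute coefficient that occurs when one member is expanded in a basis of members. For rule bases κ ≤ ω. To see this, let h be 1 on a single basis element and 0 on the others, so that its values are the coefficients of that element.

Dadush et al. [4] proved that n = O(r⁴κ) for pairwise nonparallel real vectors. Kroeker and Lund [9] improved this to n = O(r²κ). Combined with Proposition 1, their result would bound the safe rate only by O(N²/n), which says nothing when n is of smaller order than N². Theorem 2 works with ω directly. It gains a factor of order N and has the optimal constant.

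## 7. Conclusion

We determined, up to a constant factor, the largest discount rate for which some rule base with N rules and n situations makes fine-grained learning converge for all systems and learning policies. This rate has order N/n. No design exceeds (N−1)/(n−1), and triangular membership functions can be exponentially worse.

These are worst-case statements about convergence. The policy in Proposition 1 explores rarely, and a particular system or a guaranteed amount of exploration may permit a larger rate. We also make no claim about the speed or accuracy of learning with the design (5), whose situations within a class are close together. The exact constant in Theorem 1 remains open for N ≥ 3. For λ = 0 and large n/N, the remaining gap is a factor of two.

## Notes

1. One may instead update b after each method, keeping γ_k fixed during episode k. This adds a term γ_k²(A′_k b_k + c′_k) with bounded coefficients, where c′_k = 0 for zero rewards. The constant C and the o(1) term in the proof of Theorem 4 absorb it, so Theorem 1 holds for this form too.
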